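\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Saturating neural networks for $\ell_1$-regularized problems need $2d$ neurons to accelerate from arbitrary initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\ell_1$-regularized logistic regression with $d$ features can be solved from any initial value by a projection neural network with only $d$ neurons. This paper asks how many auxiliary neurons are needed for a faster worst-case rate. We allow any continuous time-invariant network driven by the gradient of the loss, under two assumptions: its auxiliary state ranges over a compact convex set and may start anywhere in it, and its direct dependence on the weights saturates, as that of a projection unit does. Consider convex losses with 1-Lipschitz gradient and initial distance $R$ to a solution. We prove that every uniformly convergent network with at most $d-1$ auxiliary neurons has worst-case objective error at least $R^2/(8N+2)$ after $N$ steps. For Lipschitz networks in continuous time with gain $\alpha$, the bound is $R^2/(4\alpha t+2)$, and the one-layer projection network attains it asymptotically. Both bounds already hold for logistic losses with per-sample offsets. The threshold is exact in discrete time: $d$ auxiliary neurons, tuned to $N$ and $R$, give the error $O(R^2\log^2N/N^2)$. The lower bounds rest on a Borsuk--Ulam argument.
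\end{abstract}

\begin{IEEEkeywords}
logistic regression, $\ell_1$ regularization, projection neural network, lower bound, Borsuk--Ulam theorem.
\end{IEEEkeywords}

\section{Introduction}
Logistic regression is often combined with an $\ell_1$ penalty, so that a classifier is fitted and its features are selected at once. For samples $x_i\in\RR^d$ with labels $y_i\in\{-1,1\}$, the problem is
\begin{align}\label{eq:problem}
\min_{w\in\RR^d} F(w)=L(w)+\lambda\Vert w\Vert_1,
\end{align}
where, with $\ell(\xi)=\log(1+e^\xi)$,
\begin{align}\label{eq:logistic}
L(w)=\frac1n\sum_{i=1}^n\ell\big(-y_i(x_i^Tw+o_i)\big).
\end{align}
The $o_i$ are fixed offsets, which are zero in the basic model. We also consider \eqref{eq:problem} with other smooth convex losses, and always normalize $\nabla L$ to be 1-Lipschitz.

Several solvers remove the non-smoothness of \eqref{eq:problem} at the price of working with $2d$ variables \cite{koh}. Mohammadi, Atashin and Tamburri \cite{source} avoid this with the one-layer projection neural network
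\begin{align}\label{eq:pnn}
\frac{dw}{dt}=-\alpha\Big(\nabla L(w)+P_\Omega\big(w-\nabla L(w)\big)\Big),
\end{align}
where $\Omega=[-\lambda,\lambda]^d$ and $P$ denotes Euclidean projection. This system is an instance of the proximal gradient dynamics \cite{hassan,gokhale}. Two of its properties are stressed in \cite{source}: it has no auxiliary variable, and it converges from every initial value. Tuning of the learning rate is proposed there as a way to improve it. One may therefore hope to speed up \eqref{eq:pnn} with a few extra neurons that hold an adaptive learning rate, an oscillator, or a compressed momentum vector. The accelerated methods in \cite{nesterov,beck} store a whole second vector, and so double the dimension again.

The available lower bounds do not say whether this doubling is necessary. Oracle bounds \cite{nemirovsky} are of order $1/N^2$ and ignore memory. Arjevani and Shamir \cite{arjevani} exclude every rate $O(N^{-c})$ with $c>1$ for a fixed time-invariant method whose update is \emph{linear} in the stored points and gradients. Goujaud et al.\ \cite{goujaud} show that the heavy-ball method on smooth strongly convex functions either is not accelerated or cycles. The recent bounds in \cite{ma,ye} concern gradient descent with a predetermined schedule. Marsden et al.\ \cite{marsden} trade bits of memory against queries for non-smooth problems. To our knowledge, no earlier result separates nonlinear methods with $2d-1$ real state variables from those with $2d$.

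In this paper, we prove such a separation for continuous time-invariant networks whose auxiliary state lies in a compact convex set and whose direct dependence on $w$ saturates. As in \cite{source}, the initial state is arbitrary. With fewer than $d$ auxiliary neurons, some auxiliary state is left unchanged by two gradients on a common line. In that state the network acts along the line like gradient descent with a fixed step, so it is slow or it oscillates. The contributions are the following, where $R$ bounds the initial distance to a solution:

\begin{itemize}
\item Every uniformly convergent network of this kind with at most $d-1$ auxiliary neurons has worst-case error at least $R^2/(8N+2)$, for all $d$ and $N$. The network may be non-differentiable and may be designed for the given $N$ and $R$. Post-processing its trajectory cannot improve the leading term.

\item In continuous time, the bound for Lipschitz networks with gain $\alpha$ is $R^2/(4\alpha t+2)$. Network \eqref{eq:pnn} attains it asymptotically, so $d-1$ extra neurons do not even improve the leading constant.

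\item Both bounds hold for logistic losses with offsets, provided that any post-processing is continuous. Without offsets, we obtain the order $1/N$ for small $\lambda$ under stronger assumptions on the network.

\item In discrete time, a second projection layer of exactly $d$ neurons, tuned to $N$ and $R$, reduces the error to $O(R^2\log^2N/N^2)$.
\end{itemize}

Section \ref{sec:model} defines the networks, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:comparison} compares them with the rates of projection networks, and Section \ref{sec:conclusion} concludes.

\section{The Neurodynamic Model}\label{sec:model}
This section extends \eqref{eq:pnn} to networks with auxiliary neurons, and then shows that the saturation assumption holds for the usual architectures. We fix $d\geq1$ and $\lambda\geq0$, and write $\one=(1,\dots,1)^T$.

\subsection{Basic Model}
\begin{Definition}\label{def:network}
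A \emph{network with $r$ auxiliary neurons} consists of a non-empty compact convex set $Z\subset\RR^r$ and continuous maps
\begin{align*}
\phi&:\RR^d\times Z\times\RR^d\to\RR^d,\\
\psi&:\RR^d\times Z\times\RR^d\to Z
\end{align*}
that \emph{saturate} in the following sense. There are points $c_j\in\RR^d$, all of whose coordinates tend to $+\infty$, and maps $\bar\phi,\bar\psi$ such that
\begin{align}\label{eq:saturation}
(\phi,\psi)(c_j+v,z,q-\lambda\one)\to(\bar\phi,\bar\psi)(z,q)
\end{align}
uniformly for $(v,z,q)$ in compact sets.
\end{Definition}

The limit maps are continuous, and $\bar\psi$ takes values in $Z$. The shift by $\lambda\one$ is a convenience: in the positive orthant, $q=\nabla L+\lambda\one$ is the gradient of $F$.

In discrete time, with $g_k=\nabla L(w_k)$, the network runs as
\begin{align}\label{eq:discrete}
\begin{split}
w_{k+1}&=w_k+\phi(w_k,z_k,g_k),\\
z_{k+1}&=\psi(w_k,z_k,g_k).
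\end{split}
\end{align}
In continuous time, with $g=\nabla L(w)$ and any constant $\kappa>0$, it runs as
\begin{align}\label{eq:continuous}
\frac{dw}{dt}=\phi(w,z,g),\quad\frac{dz}{dt}=\kappa\big(\psi(w,z,g)-z\big).
\end{align}
For \eqref{eq:continuous} we require $\phi$ and $\psi$ to be Lipschitz. Solutions are then unique and global, and $z$ stays in $Z$ by convexity. Since time can be rescaled, a normalization is needed. We say that the network has \emph{gain} $\alpha>0$ if
\begin{align}\label{eq:gain}
\Vert\phi(w,z,g)-\phi(w,z,g')\Vert\leq\alpha\Vert g-g'\Vert
\end{align}
for all arguments. The other Lipschitz constants may be arbitrarily large. In both models, the data enter only through the gradient.

\subsection{Saturation}
Condition \eqref{eq:saturation} is immediate if $\phi$ and $\psi$ do not depend on $w$. It also holds if $w$ enters only through units $P_\Omega(w+\chi(z,g))$ with $\chi$ continuous, because such units equal $\lambda\one$ far inside the orthant. Thus \eqref{eq:pnn} is a network with $r=0$ and gain $\alpha$. The next lemma covers much more general circuits.

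\begin{Lemma}
Let $G=(\phi,\psi)$ be bounded and uniformly continuous on $\RR^d\times Z\times B$ for every bounded $B$. Suppose that $G$ is given by a finite formula in real constants, arithmetic operations, roots, $\exp$, $\log$, $\max$ and $\min$. Then $G$ saturates.
\end{Lemma}

\begin{IEEEproof}
The map $G$ is definable in the real exponential field, which is o-minimal \cite{wilkie}. In such a structure, a bounded definable function of one variable has a limit at $+\infty$ \cite{dries}. Put $G_0=G$, and let $G_i$ be the limit of $G_{i-1}$ as the $i$th coordinate of $w$ tends to $+\infty$. By induction, $G_i$ exists, is definable, and has the bounds and moduli of continuity of $G$. By equicontinuity, the translates of $G_{i-1}$ along the $i$th axis converge to $G_i$ uniformly on compact sets. The map $G_d$ does not depend on $w$. Now choose the coordinates of $c_j$ in the order $d,d-1,\dots,1$, each at least $j$, so that each of these $d$ limits is approximated within $1/j$ for $\Vert v\Vert,\Vert q\Vert\leq j$.
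\end{IEEEproof}

\begin{Remark}
Subject to Definition \ref{def:network}, the vector $z$ may hold learning rates, running averages, or any continuous compression of past gradients. The step $\phi$ need not lie in the span of the gradients.
\end{Remark}

\section{Convergence Analysis}\label{sec:lower}
This section bounds the rate of every network with $r\leq d-1$. We begin with the error measure and two topological lemmas.

Let $\cC$ be the class of convex losses with 1-Lipschitz gradient for which $F$ attains its minimum $F^*$. Let $\cC_{\log}$ consist of the members of $\cC$ of the form \eqref{eq:logistic}.

\begin{Definition}
A \emph{read-out} at time $N$ is any function $\hat w\in\RR^d$ of $(w_k,z_k)_{k\leq N}$ and $(g_k)_{k<N}$. Its worst-case error is
\begin{align*}
\hat\cE_N(R)=\sup\big(F(\hat w)-F^*\big),
\end{align*}
taken over all $L\in\cC$, all $w_0$ within distance $R>0$ of a minimizer of $F$, and all $z_0\in Z$. For $\hat w=w_N$ we write $\cE_N(R)$. The network is \emph{uniformly convergent at radius $R$} if $\cE_N(R)\to0$, however slowly. The errors $\hat\cE_t(R)$ and $\cE_t(R)$ of \eqref{eq:continuous} are defined likewise from the states and gradients on $[0,t]$.
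\end{Definition}

The first lemma combines the theorems of Brouwer and Borsuk--Ulam. It belongs to the known family of parametrized Borsuk--Ulam theorems \cite{schick}. We include a proof, which follows the homotopy argument of B\'ar\'any \cite{barany}.

\begin{Lemma}\label{lm:bu}
Let $\Sigma$ be the boundary of an origin-symmetric convex body in $\RR^{\nu+1}$. Let $A:Z\times\Sigma\to Z$ and $B:Z\times\Sigma\to\RR^\nu$ be continuous, with $A(z,-s)=A(z,s)$ and $B(z,-s)=-B(z,s)$. Then $A(z,s)=z$ and $B(z,s)=0$ for some $(z,s)$.
\end{Lemma}

\begin{IEEEproof}
By radial projection, we may take $\Sigma$ to be the unit sphere. Extend $A$ and $B$ to all $z\in\RR^r$ through $P_Z$. Fix $z^\circ\in Z$ and a closed ball $U$ that contains $Z$ in its interior. On $[0,1]\times U\times\Sigma$, define
\begin{align*}
H(t,z,s)=\begin{pmatrix}z-tA(z,s)-(1-t)z^\circ\\ tB(z,s)+(1-t)(s_1,\dots,s_\nu)^T\end{pmatrix}.
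\end{align*}
By convexity of $Z$, there is no zero with $z\in\partial U$. Suppose that there is none with $t=1$ either.

Both properties survive small uniform perturbations of $A$ and $B$. We first replace $A,B$ by smooth maps with the same parities, and then by $A+b$ and $B+Ms$, for a small vector $b$ and a small matrix $M$. For $t>0$, the derivative of $H$ in $(b,M)$ is onto. For $t=0$, there are exactly two zeros, with $z=z^\circ$ and $s$ a pole, and both are non-degenerate. By the parametric form of Sard's theorem, we can choose $(b,M)$ so that $0$ is a regular value of $H$.

The zero set is then a compact one-dimensional manifold whose boundary consists of the two zeros at $t=0$. Hence one component is an arc joining them. The map $s\mapsto-s$ preserves the zero set and exchanges the ends of this arc. It therefore maps the arc to itself and has a fixed point on it, which is impossible on a sphere.
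\end{IEEEproof}

The second lemma finds a state in which the auxiliary neurons do not react to the gradient.

\begin{Lemma}\label{lm:stall}
Let $r\leq d-1$ and $\gamma>0$. For $z\in Z$ and a unit vector $u$, write $a=-u^T\bar\phi(z,\gamma u)$.
\begin{itemize}
\item[(i)] If \eqref{eq:gain} holds, there are $z,u$ with $\bar\psi(z,\gamma u)=z$ and $a\leq\alpha\gamma$.
\item[(ii)] For every network, there are $z,u$ and $\theta\in[-\gamma,\gamma]$ with
\begin{align*}
\bar\psi(z,\gamma u)=\bar\psi(z,\theta u)=z,
\end{align*}
such that $a<0$ or $a=u^T\bar\phi(z,\theta u)$.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
(i) Apply Lemma \ref{lm:bu} on the unit sphere of $\RR^d$. Take for $A$ and $B$ the even and odd parts of $u\mapsto\bar\psi(z,\gamma u)$, padding $B$ with zeros if $r<d-1$. This gives $\bar\psi(z,\pm\gamma u)=z$. The values of $a$ for $u$ and for $-u$ add up to
\begin{align*}
-u^T\big(\bar\phi(z,\gamma u)-\bar\phi(z,-\gamma u)\big)\leq2\alpha\gamma,
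\end{align*}
so one of them is at most $\alpha\gamma$.

(ii) There is now one more equation, and we gain a dimension by letting the two gradients differ in size. Let $\Sigma\subset\RR^{d+1}$ be the boundary of the cylinder of all $s=(u,\eta)$ with $\Vert u\Vert\leq1$ and $|\eta|\leq2$. Set
\begin{align*}
q(s)=\gamma\,P_{[-1,1]}(1+2\eta)\,u.
\end{align*}
For $\eta\geq0$ we have $q(s)=\gamma u$ and $q(-s)=\theta u$, where $\theta=\gamma P_{[-1,1]}(2\eta-1)$. Choose $M$ larger than twice the maximum of $\Vert\bar\phi(z,q)\Vert$ over $z\in Z$ and $\Vert q\Vert\leq\gamma$. The function
\begin{align*}
B_0(z,s)={}&-u^T\big(\bar\phi(z,q(s))+\bar\phi(z,q(-s))\big)\\
&+M\big(\eta-P_{[-1,1]}(\eta)\big)
\end{align*}
is odd in $s$. Let $A$ be the even part of $s\mapsto\bar\psi(z,q(s))$, and let $B$ consist of its odd part together with $B_0$. As $r+1\leq d$, Lemma \ref{lm:bu} gives $(z,s)$ with $\bar\psi(z,q(\pm s))=z$ and $B_0(z,s)=0$.

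By symmetry, assume $\eta\geq0$. The choice of $M$ excludes $\eta=2$, so $\Vert u\Vert=1$. If $\eta\leq1$, then $B_0=0$ reads $a=u^T\bar\phi(z,\theta u)$. If $\eta>1$, then $\theta=\gamma$, and $B_0=0$ reads $2a+M(\eta-1)=0$, so $a<0$.
\end{IEEEproof}

\subsection{Ridge problems}
Let $u$ be a unit vector. Let $h:\RR\to\RR$ be convex with a minimizer $\xi^*$, and suppose that $h'$ is continuous, bounded, and piecewise affine with finitely many pieces of slope $0$ or $1$. The associated \emph{ridge losses} are
\begin{align}\label{eq:ridge}
L_j(w)=h\big(u^T(w-c_j)\big)-\lambda\one^Tw.
\end{align}
We have $\Vert w\Vert_1\geq\one^Tw$, with equality in the non-negative orthant. Hence, for large $j$, the point $c_j+\xi^*u$ minimizes $F$, the loss $L_j$ is in $\cC$, and for every $w$,
\begin{align}\label{eq:gap}
F(w)-F^*\geq h\big(u^T(w-c_j)\big)-h(\xi^*).
\end{align}

\begin{Lemma}\label{lm:follow}
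Suppose that $\bar\psi(z,\theta_ku)=z$ for $0\leq k<N$. Put $\xi_0=0$ and $\xi_{k+1}=\xi_k+u^T\bar\phi(z,\theta_ku)$, and suppose that $h'=\theta_k$ near $\xi_k$ for each $k<N$. Run \eqref{eq:discrete} on $L_j$ from $(c_j,z)$. Then $g_k=\theta_ku-\lambda\one$ for all $k<N$ when $j$ is large, and $u^T(w_k-c_j)\to\xi_k$ for $k\leq N$ as $j\to\infty$.
\end{Lemma}

\begin{IEEEproof}
Drive the network from $(c_j,z)$ with the prescribed inputs $\theta_ku-\lambda\one$. By \eqref{eq:saturation} and induction on $k$, we have $z_k\to z$ and $w_k-c_j\to\sum_{i<k}\bar\phi(z,\theta_iu)$. For large $j$, the prescribed inputs therefore equal $\nabla L_j(w_k)$, so this is the true trajectory.
\end{IEEEproof}

\subsection{The lower bounds}
The main result follows. Testing short steps on a Huber function comes from the analysis of gradient descent in \cite{drori}, and excluding long steps through cycles is in the spirit of \cite{goujaud}. Lemma \ref{lm:stall} makes both tests applicable to an arbitrary network.

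\begin{Theorem}\label{th:discrete}
Let the network \eqref{eq:discrete} have $r\leq d-1$ and be uniformly convergent at radius $R$. Then, for every $N\geq1$ and every read-out,
\begin{align*}
\cE_N(R)\geq\frac{R^2}{8N+2},\qquad\hat\cE_N(R)\geq\frac{R^2}{2(2\sqrt N+1)^2}.
\end{align*}
\end{Theorem}

\begin{IEEEproof}
Let $0<\gamma<R$, and take $z,u,\theta,a$ from Lemma \ref{lm:stall}(ii).

We first show that $a\leq2\gamma$. Suppose that $a>2\gamma$, so that $a=u^T\bar\phi(z,\theta u)$. Choose $0<\delta<\min(a-2\gamma,R-\gamma)$, and let
\begin{align*}
h'(\xi)=P_{[-\gamma,\gamma]}\big(\theta+\xi-P_{[-\delta,\delta]}(\xi)\big).
\end{align*}
Then $h'=\theta$ near $0$ and $h'=\gamma$ near $a$. Moreover, $h$ has a minimizer with $|\xi^*|\leq|\theta|+\delta<R$. Lemma \ref{lm:follow} applies to the slopes $\theta,\gamma,\theta,\gamma,\dots$ and the positions $0,a,0,a,\dots$ over any finite horizon. Since $h'$ is 1-Lipschitz, $h(a)-h(\xi^*)\geq\gamma^2/2$. By \eqref{eq:gap}, $\cE_k(R)\geq\gamma^2/2$ for every odd $k$, which contradicts uniform convergence.

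We next use the constant slope $\gamma$, for which $\xi_k=-ka\geq-2k\gamma$. For $(2N-1)\gamma<b\leq R$, define $h_b$ by
\begin{align}\label{eq:huber}
h_b'(\xi)=P_{[-R,\gamma]}(\xi+b),\qquad h_b(-b)=0.
\end{align}
Its minimizer is $-b$, and for all $\xi$,
\begin{align}\label{eq:tangent}
h_b(\xi)\geq\gamma(\xi+b)-\gamma^2/2.
\end{align}
As $\xi_k+b>\gamma$ for $k<N$, Lemma \ref{lm:follow} applies to $h_b$. Take $b=R$ and $\gamma=R/(4N+1)$, and let $j\to\infty$. This gives
\begin{align*}
\cE_N(R)\geq\gamma(R-2N\gamma)-\frac{\gamma^2}2=\frac{R^2}{8N+2}.
\end{align*}

For a general read-out, take instead
\begin{align*}
\varepsilon=\frac R{2\sqrt N+1},\quad\gamma=\frac{\varepsilon}{2\sqrt N},\quad b=\Big(2N-\frac12\Big)\gamma<R.
\end{align*}
For large $j$, the problems built from $h_b$ and from $h_R$ produce the same gradients and states, and hence the same $\hat w$. Put $\hat\xi=u^T(\hat w-c_j)$. If $\hat\xi\leq-b-\varepsilon$, then $h_b(\hat\xi)\geq\varepsilon^2/2$. Otherwise, \eqref{eq:tangent} yields
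\begin{align*}
h_R(\hat\xi)\geq\gamma(R-\varepsilon-2N\gamma)=\varepsilon^2/2.
\end{align*}
By \eqref{eq:gap}, the error is at least $\varepsilon^2/2$ on one of the two problems.
\end{IEEEproof}

In continuous time, no convergence assumption is needed.

\begin{Theorem}\label{th:continuous}
Let the network \eqref{eq:continuous} have $r\leq d-1$ and gain $\alpha$. Then, for all $R,t>0$ and every read-out,
\begin{align*}
\cE_t(R)\geq\frac{R^2}{4\alpha t+2},\quad\hat\cE_t(R)\geq\frac{R^2}{2(\sqrt{2\alpha t+4}+1)^2}.
\end{align*}
\end{Theorem}

\begin{IEEEproof}
For $\gamma>0$, take $z,u$ from Lemma \ref{lm:stall}(i). Drive the network from $(c_j,z)$ with the constant input $\gamma u-\lambda\one$. By \eqref{eq:saturation}, the curve $s\mapsto(c_j+s\bar\phi(z,\gamma u),z)$ solves this equation on $[0,t]$ up to a defect that tends uniformly to zero. Gr\"onwall's inequality gives, uniformly in $s\in[0,t]$,
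\begin{align*}
u^T(w(s)-c_j)\to-sa\geq-\alpha t\gamma.
\end{align*}
If $(\alpha t+1)\gamma<b\leq R$ and $j$ is large, the driven trajectory is therefore the true trajectory for \eqref{eq:huber}. With $b=R$ and $\gamma=R/(2\alpha t+1)$, we obtain
\begin{align*}
\cE_t(R)\geq\gamma(R-\alpha t\gamma)-\frac{\gamma^2}{2}=\frac{R^2}{4\alpha t+2}.
\end{align*}
The second bound follows from the last paragraph of the previous proof, with the real number $(\alpha t+2)/2$ in place of $N$.
\end{IEEEproof}

\begin{Remark}\label{rm:init}
The supremum over $z_0$ cannot be dropped. A single neuron that is guaranteed to start at zero can count the steps and run the silver step-size schedule, whose error is $O(R^2N^{-1.27})$ \cite{altschuler,bok}. On the other hand, the hard losses are affine near every point at which a gradient is read, so access to the Hessian would not help on them.
\end{Remark}

\subsection{Logistic losses}
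We now transfer the bounds to logistic regression, so that they also apply to networks designed for that problem alone.

\begin{Theorem}\label{th:logistic}
For continuous read-outs, including $\hat w=w_N$ and $\hat w=w(t)$, Theorems \ref{th:discrete} and \ref{th:continuous} remain true when $\cC$ is replaced by $\cC_{\log}$ in both hypotheses and conclusions. In continuous time, continuity refers to the uniform norm.
\end{Theorem}

\begin{IEEEproof}
Both proofs use only ridge losses. It thus suffices to show that the error on a ridge loss, from a given initial state and at a given time, is a limit of errors on members of $\cC_{\log}$ that share a prescribed minimizer $w^*$ with it.

Let $L$ be a ridge loss. For a constant vector $g^\circ$ and a finite union $I$ of bounded intervals,
\begin{align*}
\nabla L(w)=g^\circ+\big|I\cap(-\infty,u^Tw]\big|\,u,
\end{align*}
where $|\cdot|$ denotes length. For an integer $m$ and a vector $x$, define
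\begin{align*}
L^{(m)}(w)={}&\frac{m-1}{m^4}\sum_{i\in\mathbb Z\cap m^2I}\ell\Big(mu^Tw-\frac im\Big)\\
&+\frac1{2m^2}\sum_{i=1}^{m^2}\ell\big(x^T(w-w^*)+m+i\big).
\end{align*}
The coefficients are rational, and their total is $1/2+O(1/m)$. By repeating samples and adding samples with zero features, we see that for large $m$ this loss has the form \eqref{eq:logistic}, up to an additive constant.

The gradient of the first line is a Riemann sum of increasingly steep sigmoids. It converges uniformly to $\nabla L-g^\circ$. The gradient of the second line is $\omega_m(w)x$, where $\omega_m(w)\to1/2$ uniformly for bounded $x$ and $w$, and $\omega_m(w^*)$ does not depend on $x$. We can therefore choose $x=x^{(m)}$ so that $\nabla L^{(m)}(w^*)=\nabla L(w^*)$. Then $w^*$ remains a minimizer, $x^{(m)}\to2g^\circ$, and $\nabla L^{(m)}\to\nabla L$ uniformly on compact sets.

The function $\ell''$ is unimodal, with integral $1$ and maximum $1/4$. Hence $\delta\sum_{i\in\mathbb Z}\ell''(\xi+i\delta)\leq1+\delta/4$ for all $\xi$ and all $\delta>0$. Using $\delta=1/m$ and $\delta=1$, we get
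\begin{align*}
\Vert\nabla^2L^{(m)}\Vert\leq\Big(1-\frac1m\Big)\Big(1+\frac1{4m}\Big)+\frac{5\Vert x^{(m)}\Vert^2}{8m^2},
\end{align*}
which is at most $1$ for large $m$. Thus $L^{(m)}\in\cC_{\log}$.

On a finite horizon, the states and gradients converge to those for $L$, by continuity in discrete time and by Gr\"onwall's inequality in continuous time. So do the read-outs. Finally, $L^{(m)}-L^{(m)}(w^*)\to L-L(w^*)$ uniformly on compact sets, so the errors converge.
\end{IEEEproof}

Without offsets, we prove the order $1/N$ under stronger assumptions, but not the sharp constant.

\begin{Proposition}
Consider networks \eqref{eq:discrete} with a common set $Z$ and $r\leq d-1$, whose maps are jointly continuous in $(w,z,g,\lambda)$ for $\lambda\geq0$. Suppose that at $\lambda=0$ both maps are independent of $w$ and $\Lambda$-Lipschitz for the norm $\Vert z\Vert+\Vert g\Vert$, with $\Lambda\geq1$. For every $N\geq1$ and $R>0$, there are a $\lambda>0$, a loss in $\cC_{\log}$ with zero offsets, and an initial state with $w_0$ within distance $R$ of a minimizer, such that
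\begin{align*}
F(w_N)-F^*\geq\frac{R^2}{24\Lambda N+4R}.
\end{align*}
\end{Proposition}

\begin{IEEEproof}
First let $\lambda=0$. Put $m=\lceil6\Lambda N/R\rceil$ and $\gamma=1/m$, and take $z,u$ from Lemma \ref{lm:stall}(i), so that $a\leq\Lambda\gamma$. Use $2m^2$ samples, of which two equal $2mu$ and have opposite labels, and the rest are zero. Up to a constant,
\begin{align*}
L(w)=\gamma^2\log\cosh(u^Tw/\gamma).
\end{align*}
Its gradient is 1-Lipschitz, and the origin minimizes $F$ for every $\lambda$.

Start at $(Ru,z)$. While $u^Tw_k\geq R/2$, the gradient is within $\varepsilon=2\gamma e^{-\Lambda N}$ of $\gamma u$, because $1-\tanh\xi\leq2e^{-2\xi}$. By induction on $k<N$, we have $\Vert z_k-z\Vert+\varepsilon\leq(1+\Lambda)^k\varepsilon\leq2\gamma$, and step $k$ lowers $u^Tw$ by at most $3\Lambda\gamma\leq R/(2N)$. Hence $u^Tw_N\geq R/2$. As $\gamma\leq R/6$, the error is at least
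\begin{align*}
\frac{\gamma R}2-\gamma^2\log2>\frac{\gamma R}4\geq\frac{R^2}{24\Lambda N+4R}.
\end{align*}
The strict inequality persists for small $\lambda>0$ by continuity.
\end{IEEEproof}

\section{Comparison with Projection Networks}\label{sec:comparison}
This section shows that one projection layer matches the lower bounds, and that a second full layer beats them in discrete time. Let
\begin{align*}
T(w)=w-\nabla L(w)-P_\Omega\big(w-\nabla L(w)\big).
\end{align*}
This is the proximal gradient map with unit step. For $L\in\cC$ it is non-expansive, and it satisfies the following inequality.

\begin{Lemma}[{\cite[Lemma 2.3]{beck}}]\label{lm:prox}
For $L\in\cC$ and all $w,v\in\RR^d$,
\begin{align*}
F(T(w))+\tfrac12\Vert T(w)-v\Vert^2\leq F(v)+\tfrac12\Vert w-v\Vert^2.
\end{align*}
\end{Lemma}

\subsection{One layer}
The Euler discretization of \eqref{eq:pnn} is $w_{k+1}=w_k+\alpha(T(w_k)-w_k)$. For $\alpha=1$ it satisfies $\cE_N(R)\leq R^2/(4N)$ \cite{teboulle}, which is within a factor $2+1/(2N)$ of Theorem \ref{th:discrete}. For $\lambda=0$ and $0<\alpha<2$, Kim \cite[Theorem 1.3]{kim} proved that
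\begin{align*}
\cE_N(R)\leq\frac{R^2}2\max\Big\{\frac1{2N\alpha+1},(1-\alpha)^{2N}\Big\}.
\end{align*}
With $\alpha=2-N^{-1/2}$, this is $(1+o(1))R^2/(8N)$. So the constant $8$ is optimal for $\lambda=0$. In continuous time, the constant is optimal for every $\lambda$.

\begin{Theorem}
For fixed $d$, $\lambda$ and $R$, network \eqref{eq:pnn} satisfies
\begin{align*}
\cE_t(R)=(1+o(1))\frac{R^2}{4\alpha t}\qquad(t\to\infty).
\end{align*}
\end{Theorem}

\begin{IEEEproof}
Theorem \ref{th:continuous} gives the lower bound. For the upper bound, we adapt a Lyapunov function known for gradient descent \cite{taylor}. Rescale time so that $\alpha=1$, and let $w^*$ be a minimizer within distance $R$ of $w(0)$. Write
\begin{align*}
e&=\dot w=T(w)-w,& D&=\tfrac12\Vert w-w^*\Vert^2,\\
\Delta&=F(w)-F^*,&\Delta^+&=F(T(w))-F^*.
\end{align*}
For almost every time,
\begin{align}\label{eq:three}
\dot\Delta\leq\Delta^+-\Delta,\quad\dot\Delta\leq-\Vert e\Vert^2,\quad\dot D\leq-\Delta^+.
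\end{align}
The first inequality is convexity of $F$, and the third is Lemma \ref{lm:prox} with $v=w^*$. For the second, note that $\dot\Delta\leq\nabla L(w)^Te+\lambda\Vert T(w)\Vert_1-\lambda\Vert w\Vert_1$, and that $-\nabla L(w)-e$ is a subgradient of $\lambda\Vert\cdot\Vert_1$ at $T(w)$. Since $T$ is non-expansive, so is the flow, and therefore $\Vert e\Vert$ is non-increasing.

As $\Vert\nabla L(w^*)\Vert_\infty\leq\lambda$, we have $\Delta\leq\Delta(0)\leq\bar\Delta:=R^2/2+2\lambda\sqrt dR$. By \eqref{eq:three}, $D\leq R^2/2$ and
\begin{align*}
\dot\Delta+\dot D\leq-\Delta\leq R^2/2-(\Delta+D).
\end{align*}
At any time $t_0$, it follows that $\Delta+D\leq V_0:=R^2/2+e^{-t_0}\bar\Delta$.

Let $s$ be the time elapsed since $t_0$. The inequalities above show that
\begin{align*}
V=(s+1)\Delta+D+\tfrac12s^2\Vert e\Vert^2
\end{align*}
is non-increasing. Also, $D+\frac12s^2\Vert e\Vert^2\geq-se^T(w-w^*)\geq s\Delta^+$. Hence $\Delta+\Delta^+\leq V_0/s$, and so $\dot\Delta\leq V_0/s-2\Delta$. For $t>4$, take $t_0=\sqrt t$ and integrate over $[t-t_0,t]$:
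\begin{align*}
\Delta(t)\leq e^{-2\sqrt t}\bar\Delta+\frac{R^2/2+e^{-\sqrt t}\bar\Delta}{2(t-2\sqrt t)}.
\end{align*}
The right-hand side is $(1+o(1))R^2/(4t)$.
\end{IEEEproof}

\subsection{Two layers}
For $0<\tau<1$, put $\sigma=\tau R$ and $Z=\{z\in\RR^d:\Vert z\Vert\leq\sigma\}$. With $p_k=w_k-z_k$, consider
\begin{align}\label{eq:two}
\begin{split}
p_{k+1}&=T(w_k),\\
z_{k+1}&=P_Z\big((1-\tau)(p_{k+1}-p_k)\big),\\
w_{k+1}&=p_{k+1}+z_{k+1}.
\end{split}
\end{align}
This is the inertial scheme of \cite{nesterov,beck} with a constant coefficient and a clipped momentum. Clipping of momentum has been used before, for example in \cite{mai}. Since $p_{k+1}-p_k=z_k-g_k-P_\Omega(w_k-g_k)$, it is a network in the sense of Definition \ref{def:network}, with $r=d$.

\begin{Theorem}\label{th:two}
Network \eqref{eq:two} is uniformly convergent at radius $R$ for every $\tau\in(0,1)$. There are absolute constants $C,N_0$ such that, for each $N\geq N_0$, some $\tau$ depending only on $N$ gives
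\begin{align*}
\hat\cE_N(R)\leq CR^2\frac{\log^2N}{N^2}
\end{align*}
for the read-out $\hat w=w_N-z_N$.
\end{Theorem}

\begin{IEEEproof}
Let $w^*$ be a minimizer with $\Vert w_0-w^*\Vert\leq R$. Put $v_k=p_{k+1}-p_k$, so that $z_{k+1}=\beta_kv_k$ with $0<\beta_k\leq1-\tau$. Define
\begin{align*}
\Delta_k&=F(p_k)-F^*,&V_k&=\Delta_k+\tfrac12\Vert z_k\Vert^2,\\
D_k&=\tfrac12\Vert p_k-w^*\Vert^2,&Q_k&=z_k^T(p_k-w^*),
\end{align*}
as well as $Q_k^+=\max(Q_k,0)$ and $\delta_k=(\Vert v_k\Vert^2-\Vert z_{k+1}\Vert^2)/\tau$. Lemma \ref{lm:prox}, with $v=p_k$ and with $v=w^*$, gives
\begin{align}
\Delta_{k+1}+\tfrac12\Vert v_k\Vert^2&\leq V_k,\label{eq:energy}\\
\Delta_{k+1}+D_{k+1}&\leq D_k+Q_k+\tfrac12\Vert z_k\Vert^2.\label{eq:distance}
\end{align}
From \eqref{eq:energy}, $V_k$ is non-increasing and
\begin{align}\label{eq:dissipation}
\Vert v_k\Vert^2\leq\delta_k\leq2(V_k-V_{k+1})/\tau.
\end{align}
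Since $v_k^T(p_{k+1}-w^*)=D_{k+1}-D_k+\frac12\Vert v_k\Vert^2$, \eqref{eq:distance} gives
\begin{align}\label{eq:radial}
v_k^T(p_{k+1}-w^*)\leq Q_k+\tfrac12\Vert z_k\Vert^2+\tfrac12\Vert v_k\Vert^2-\Delta_{k+1}.
\end{align}
The first step yields $\Delta_1+D_1\leq R^2/2$. Hence $V_1\leq R^2$ and $Q_1\leq\sigma R$.

\emph{Uniform convergence.} We use the summation argument of \cite{alvarez}. In this paragraph, sums are over $k\geq1$, and all bounds depend only on $\tau$ and $R$. By \eqref{eq:dissipation}, $\sum\Vert v_k\Vert^2$ and $\sum\Vert z_k\Vert^2$ are bounded. Multiplying \eqref{eq:radial} by $\beta_k$ gives
\begin{align*}
Q_{k+1}^+\leq(1-\tau)Q_k^++\tfrac12\Vert z_k\Vert^2+\tfrac12\Vert v_k\Vert^2,
\end{align*}
so $\sum Q_k^+$ is bounded. By \eqref{eq:distance}, so is $\sum V_k$, and hence $V_k=O(1/k)$. Finally,
\begin{align*}
F(p+z)+F(p-z)\leq2F(p)+\Vert z\Vert^2+2\lambda\Vert z\Vert_1
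\end{align*}
implies $F(w_k)-F^*\leq2V_k+2\lambda\sqrt{2dV_k}$, which tends uniformly to zero.

\emph{Distance to the solution.} Put $J=\lceil2\log_2N\rceil$, $K=\lfloor(N-1)/J\rfloor$ and $\tau=24/K$, with $N_0$ so large that $K>24$. Then $\sigma=O(R\log N/N)$, and there is nothing to prove if $V_N\leq2\sigma^2$. Assume $V_N>2\sigma^2$. For $1\leq k<N$, we then have
\begin{align*}
\tfrac12\Vert z_k\Vert^2-\Delta_{k+1}\leq\sigma^2-V_{k+1}\leq-\tfrac12V_{k+1}.
\end{align*}
Thus \eqref{eq:distance} and \eqref{eq:radial} give $D_{k+1}\leq D_k+Q_k$ and
\begin{align}\label{eq:radial2}
v_k^T(p_{k+1}-w^*)\leq Q_k+\tfrac12\big(\Vert v_k\Vert^2-V_{k+1}\big).
\end{align}
Call such a step $k$ \emph{long} if $\Vert v_k\Vert^2>V_{k+1}$. For a long step, \eqref{eq:energy} gives $V_k\geq\frac32V_{k+1}-\frac12\sigma^2\geq\frac54V_{k+1}$. As $\Vert v_k\Vert\leq\sqrt{2V_k}$, the long steps have total length at most
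\begin{align*}
\sqrt2R\big/\big(1-\sqrt{4/5}\big)<14R.
\end{align*}
Multiplying \eqref{eq:radial2} by $\beta_k$ shows that $Q_{k+1}^+-(1-\tau)Q_k^+$ is at most $\sigma\Vert v_k\Vert/2$ for a long step, and at most $0$ otherwise. Therefore $\sum_{k=1}^NQ_k^+\leq8\sigma R/\tau=8R^2$. For $1\leq k\leq N$, it follows that $D_k\leq17R^2/2$, and so
\begin{align*}
\Vert p_k-w^*\Vert\leq5R,\qquad|Q_k|\leq5\sigma R.
\end{align*}

\emph{Decay of the energy.} We claim that
\begin{align*}
R\Vert v_k-z_{k+1}\Vert\leq\tfrac12(\sigma^2+\delta_k).
\end{align*}
If the projection in \eqref{eq:two} is inactive, the left-hand side is $\sigma\Vert v_k\Vert$, and \eqref{eq:dissipation} applies. If it is active, the left-hand side is $\sigma\delta_k/(\Vert v_k\Vert+\sigma)\leq\delta_k/2$.

The left-hand side of \eqref{eq:radial2} is at least $Q_{k+1}-5R\Vert v_k-z_{k+1}\Vert$. Hence
\begin{align*}
\tfrac12V_{k+1}\leq Q_k-Q_{k+1}+\tfrac52\sigma^2+3\delta_k.
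\end{align*}
Sum this over $K$ consecutive steps, and use \eqref{eq:dissipation} and the monotonicity of $V_k$. For $1\leq k\leq N-K$,
\begin{align*}
\frac K2V_{k+K}\leq10\sigma R+\frac52K\sigma^2+\frac6\tau V_k.
\end{align*}
Since $\tau K=24$, this gives $V_{k+K}\leq6\sigma^2+V_k/2$. After $J$ such blocks,
\begin{align*}
\Delta_N\leq V_{1+JK}\leq12\sigma^2+R^2/N^2,
\end{align*}
which proves the theorem.
\end{IEEEproof}

For large $N$, network \eqref{eq:two} meets every hypothesis of Theorem \ref{th:discrete} except $r\leq d-1$, and it violates the conclusion. The threshold of $2d$ neurons in total is therefore exact in discrete time, in every dimension.

\section{Conclusion}\label{sec:conclusion}
This paper studied how far auxiliary neurons can improve the one-layer projection network for $\ell_1$-regularized problems. Among continuous, saturating, uniformly convergent networks whose auxiliary state may start anywhere in a compact convex set, fewer than $d$ auxiliary neurons leave the worst-case error at order $1/N$. Exactly $d$ of them, tuned to the horizon and the radius, reduce it to order $1/N^2$ up to logarithms. In continuous time, the network of \cite{source} has the best possible leading constant among Lipschitz networks of this kind with the same gain and fewer than $2d$ neurons.

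Three questions remain open. The first is whether the sharp constants hold for logistic regression without offsets and with a fixed $\lambda>0$. The second is whether saturation can be dropped, since a continuous network that does not saturate might store information in the fine structure of $w$. The third concerns a prescribed initial auxiliary state. Remark \ref{rm:init} shows that one neuron then gives partial acceleration, and we do not know how many are needed for a dimension-free rate of order $1/N^2$.

\end{document}
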